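# Single Loop versus Double Loop Gaussian Homotopy: Tight Bounds and the Role of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A double loop Gaussian homotopy (GH) method finds an $\epsilon$-stationary point of the smoothed objective at each of $K$ scales. Iwakiri, Wang, Ito and Takeda introduced a single loop method (SLGH) and argued, without a lower bound, that it saves a factor of about $K$. We settle this comparison for Lipschitz, smooth objectives of bounded range with an exact first-order oracle for the smoothed function. We consider geometric schedules with ratio $\gamma\in[1/2,1)$, in dimension $d$ at least a fixed polynomial in $1/\epsilon$ and $1/(1-\gamma)$.

Our main result is a direct-sum theorem: every deterministic algorithm needs $\Omega(K/\epsilon^2)$ queries to solve the $K$ smoothed problems, even if it may query any point at any scale. This is tight, and it fails for randomized algorithms. A double loop that adds the removed variance back to its iterate needs $O(K+1/\epsilon^2)$ expected queries, and only $O(1/\epsilon^2)$ if stationarity is measured in mean square over the scales.

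We also determine the worst-case complexity of SLGH with its standard step size. It is $\Theta(K+1/\epsilon^2)$ for bounded range, and $\Theta(K/\epsilon^2)$ if only the initial gap is bounded. For fixed $\gamma$, the latter replaces the published factor $d^{3/2}$ by $\log d$, which cannot be improved.

## 1 Introduction

We study the problem

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)$$

for a smooth, possibly non-convex $f$. GH methods work with the smoothed function $F(x,t)=\mathbb E[f(x+tu)]$, $u\sim\mathcal N(0,I_d)$, along a schedule $t_1>\dots>t_K$. The classical double loop method solves the problem at one scale before it moves to the next. The SLGH method of Iwakiri et al. [8] takes one gradient step per scale.

**Related research on the complexity of GH methods.** Homotopy by smoothing goes back to Blake and Zisserman [2]. Hazan et al. [7] proved global guarantees for a double loop method on a special function class. For general Lipschitz, smooth objectives, [8, Theorem 3.4] bounds the iteration complexity of SLGH by $O(d^{3/2}/\epsilon^2)$, and by $O(1/\epsilon^2)$ when $\gamma$ is tuned. The later analysis of Starnes et al. [16], which does not assume Lipschitz continuity, is also polynomial in $d$ for a fixed schedule. We know of no lower bound that matches these results or that separates one loop from two. Appendix A discusses further related work.

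**Table 1.** Worst-case query complexity under Assumption A1, where $K=\Theta(\log d/(1-\gamma))$. The first three rows seek an $\epsilon$-stationary point of $f$. The last three solve every smoothed problem to accuracy $\epsilon$. The classes are defined in Section 2.

| Method | Bounded range $\mathcal F(1,1)$ | Bounded gap $\mathcal F(1,\infty)$ |
|---|---|---|
| Gradient descent (GD), classical | $O(1/\epsilon^2)$ | $O(1/\epsilon^2)$ |
| SLGH, constant $\gamma$ [8] | $O(d^{3/2}/\epsilon^2)$ | $O(d^{3/2}/\epsilon^2)$ |
| SLGH (Thm. 5.1) | $\Theta(K+1/\epsilon^2)$ | $\Theta(K/\epsilon^2)$ |
| Double loop with GD (Cor. 3.2, Thm. 3.3) | $\Theta(K/\epsilon^2)$ | $\Theta(t_1\sqrt d/\epsilon^2)$ |
| Best deterministic double loop (Cor. 3.2, Thm. 3.3) | $\Theta(K/\epsilon^2)$ | $\Omega(K/\epsilon^2)$ |
| Randomized double loop, expected cost (Thm. 4.1) | $O(K+1/\epsilon^2)$ | $O(t_1\sqrt d/\epsilon^2)$ |

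**Motivation for this work.** The case for a single loop in [8] is that each inner loop costs as much as a run of GD, so a double loop should cost $K$ runs. This compares upper bounds, and there are reasons to doubt the conclusion. All $K$ inner problems come from one function, and the heat equation ties them together. Each has a warm start. Moreover, one exact value of $\nabla_xF$ depends on $f$ everywhere, so work at one scale might help at all the others.

We show that the conclusion holds for every deterministic inner solver and fails for a simple randomized one.

**Contributions.** The following hold in the exact first-order setting, under the schedule and dimension conditions of Assumption A1.

(1) We prove that deterministic algorithms pay the full cost of GD at a constant fraction of the scales. The resulting $\Omega(K/\epsilon^2)$ bound is tight for bounded range.

(2) We give a randomized double loop whose expected cost for bounded range matches the worst-case cost of SLGH. For mean-square stationarity over the scales, the gap between deterministic and randomized algorithms is unbounded even at fixed $\epsilon$.

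(3) We prove matching upper and lower bounds for both variants of SLGH. They show that the tuned $O(1/\epsilon^2)$ rate of [8] requires a bound on the range of $f$. With only a bound on the initial gap, tuned SLGH can need $\Omega(1/\epsilon^4)$ iterations.

## 2 Gaussian homotopy methods and the oracle model

**Notation:** We write $[N]=\{1,\dots,N\}$. Norms are Euclidean or operator norms, and $u$ is a standard Gaussian vector of the appropriate dimension. The symbols $c,C,C_0,C_1,\dots$ denote positive universal constants. A point is $\epsilon$-stationary if the gradient there has norm at most $\epsilon$.

If $f$ is $L_0$-Lipschitz and $\nabla f$ is $L_1$-Lipschitz, then $x\mapsto (L_1/L_0^2)f(L_0x/L_1)$ has both constants equal to one. We use this normalization, so the step size $1/L_1$ of [8] becomes $1$.

**Definition 2.1.** The class $\mathcal F(\Delta,B)$ consists of the bounded, $1$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient such that

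$$f(0)-\inf f\le\Delta,\qquad \sup f-\inf f\le B.$$

We allow $B=\infty$. A *query* at $(x,t)\in\mathbb R^d\times[0,\infty)$ returns the exact values of $F$, $\nabla_xF$ and $\partial_tF$.

All these functions satisfy the assumptions of [8] for the deterministic setting. By averaging, $F(\cdot,t)$ inherits both Lipschitz bounds and takes values in $[\inf f,\sup f]$. In particular, a unit gradient step lowers it by at least $\frac12\|\nabla_xF\|^2$. Since $\mathbb E\|u\|\le\sqrt d$,

$$|F(x,t)-F(x,s)|\le\sqrt d\,|t-s|,\qquad \|\nabla_xF(x,t)-\nabla f(x)\|\le t\sqrt d. \tag{1}$$

Since independent Gaussian variances add,

$$F(x,t)=\mathbb E\,F\big(x+\sqrt{t^2-s^2}\,u,\ s\big)\qquad(0\le s\le t), \tag{2}$$

and the same identity holds for $\nabla_xF$.

> **Algorithm 1: Double loop GH method**
>
> Set $\hat x_0=0$. For $k=1,\dots,K$, run an inner solver from $\hat x_{k-1}$ to obtain $\hat x_k$ with $\|\nabla_xF(\hat x_k,t_k)\|\le\epsilon$.

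For a geometric schedule $t_k=\gamma^{k-1}t_1$, put $\alpha=\log(1/\gamma)$. Unless stated otherwise, such a schedule ends at

$$K=\min\{k:\ t_k\sqrt d\le\epsilon/4\}. \tag{3}$$

From this index on, (1) makes $\nabla_xF$ an accurate substitute for $\nabla f$.

**Assumption A1.** The schedule is geometric, with $1/2\le\gamma<1$ and $\epsilon\le t_1\le1$. Moreover, $\epsilon\le\epsilon_0$ and $d\ge(\alpha\epsilon)^{-C_0}$, where $\epsilon_0$ is a sufficiently small and $C_0$ a sufficiently large universal constant.

Under A1 we have $K=(\frac12+o(1))\alpha^{-1}\log d$, and $(\frac14+o(1))\alpha^{-1}\log d$ of the scales lie in $[d^{-1/4},\epsilon]$. Here $o(1)$ tends to zero uniformly as $C_0$ grows. We may therefore assume that $d$ and $K$ exceed any given universal constant, and that

$$\max\{K,\ 1/\alpha,\ 1/\epsilon\}\le d^{1/100},\qquad \#\{k:\ d^{-1/4}\le t_k\le\epsilon\}\ge K/3. \tag{4}$$

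## 3 Deterministic double loop algorithms

### 3.1 Motivation

A Gaussian vector of scale $t$ in $\mathbb R^m$ lies near the sphere of radius $t\sqrt m$. We can therefore place different hard problems on different spheres in auxiliary coordinates, and let the scale select among them. The spheres are disjoint, so the range and smoothness of $f$ do not grow with the number of problems. A deterministic algorithm can be kept orthogonal to all auxiliary coordinates.

The difficulty is that the oracle is exact and Gaussian tails never vanish. Information leaks in two ways. Smoothing destroys the property that a query to the usual hard function reveals only one new direction. Also, a query at one scale sees the problems placed at all other scales.

We cancel both leaks exactly. Lemma B.1 constructs a function that reveals at most one new direction per query at every smoothing level. Lemma B.2 adjusts the spheres after each query so that only one problem contributes to the gradient, while all earlier answers remain true.

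### 3.2 Complexity analysis for deterministic double loops

**Theorem 3.1 (Direct sum over scales).** *Let $0<\epsilon\le c$ and $0<\alpha\le1$. Let $\epsilon\ge s_1>\dots>s_J>0$ satisfy $s_{j+1}\le e^{-\alpha}s_j$. Consider a deterministic algorithm that makes at most $Q$ queries and outputs $\hat x_1,\dots,\hat x_J$. Suppose that one of the following holds.*

*(i) $d\ge C(Q+J)^6/(\alpha s_J)^2$.*

*(ii) $d\ge C\big(Q+J/\epsilon^2+(\alpha s_J)^{-2}\big)$, and every query has its scale in a fixed set $\{0,t_1,\dots,t_K\}$ that contains all $s_j$ and satisfies $0<t_{k+1}\le e^{-\alpha}t_k$.*

*Then there is $f\in\mathcal F(1,1)$ such that $\|\nabla_xF(\hat x_j,s_j)\|\le\epsilon$ for at most $C\epsilon^2Q$ indices $j$.*

In case (i) the queries are unrestricted. The algorithm may interleave the problems, use intermediate scales and postpone all outputs to the end. Case (ii) covers inner solvers that use only the scheduled scales, and needs a much smaller dimension.

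**Corollary 3.2 (Lower bound, Geometric schedule).** *Under Assumption A1, every deterministic algorithm that guarantees*

$$\frac1K\sum_{k=1}^K\|\nabla_xF(\hat x_k,t_k)\|^2\le\epsilon^2 \tag{5}$$

*on $\mathcal F(1,1)$ needs at least $cK/\epsilon^2$ queries in the worst case. In particular, this holds for Algorithm 1 with any deterministic inner solver.*

The next theorem gives the matching upper bound.

**Theorem 3.3 (Double loop with GD).** *For any decreasing schedule and any $f\in\mathcal F(\Delta,B)$, Algorithm 1 with unit-step GD uses at most*

$$K+2\epsilon^{-2}\min\{KB,\ \Delta+2t_1\sqrt d\}$$

*queries. Under Assumption A1, it needs at least $c\,t_1\sqrt d/\epsilon^2$ queries for some $f\in\mathcal F(1,\infty)$.*

Thus, for $\Delta=1$, the factor multiplying $\epsilon^{-2}$ never exceeds $O(1+t_1\sqrt d)$, however fine the schedule is. This ceiling is attained on $\mathcal F(1,1)$. Let $d\ge C/\epsilon^2$, and take $t_1=\epsilon$ and $\alpha=C'/(\epsilon\sqrt d)$ for a large constant $C'$. End the geometric schedule at its last scale above $\epsilon/2$. It has $\Theta(t_1\sqrt d)$ scales, so Theorem 3.1(ii) gives $\Omega(t_1\sqrt d/\epsilon^2)$ queries for every deterministic solver that uses only those scales.

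## 4 Randomized double loop algorithm

### 4.1 Algorithm

Lowering $t$ at a fixed $x$ can raise $F(x,t)$ and undo the work of the previous inner loop. By (2), this cannot happen on average if the variance removed from the smoothing is added to the iterate.

> **Algorithm 2: Randomized double loop GH method**
>
> Set $x=0$. For $k=1,\dots,K$:
>
> 1. If $k>1$, draw a fresh $u_k\sim\mathcal N(0,I_d)$ and set $x\leftarrow x+\sqrt{t_{k-1}^2-t_k^2}\,u_k$.
> 2. While $\|\nabla_xF(x,t_k)\|>\epsilon$, set $x\leftarrow x-\nabla_xF(x,t_k)$. Then record $\hat x_k=x$.

We also use a *budgeted variant* with a parameter $n\in[K]$. Call $k$ a checkpoint if $k=K$ or $k$ is a multiple of $\lceil K/n\rceil$. In Step 2, this variant first records $\hat x_k=x$. It then takes one gradient step if $k$ is a checkpoint, and makes no query otherwise.

### 4.2 Convergence analysis for the randomized double loop

**Theorem 4.1 (Convergence, Randomized setting).** *Take any dimension, any decreasing schedule and any $f\in\mathcal F(\Delta,B)$. Put $D=\min\{B,\Delta+t_1\sqrt d\}$.*

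*(i) Algorithm 2 always returns an $\epsilon$-stationary point of $F(\cdot,t_k)$ for every $k$. Its expected number of queries is at most $K+2D/\epsilon^2$.*

*(ii) The budgeted variant makes at most $n$ queries and satisfies*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla_xF(\hat x_k,t_k)\|^2\le\frac{4D}{n}.$$

On $\mathcal F(1,1)$, criterion (5) can therefore be met in expectation with $O(1/\epsilon^2)$ expected queries. Use (i) if $K\le4/\epsilon^2$, and (ii) with $n=\lceil4/\epsilon^2\rceil$ otherwise.

To compare this with Corollary 3.2, fix $\epsilon$ and take $\alpha=d^{-1/C_0}/\epsilon$ with $d$ large. The deterministic cost is then $d^{\Omega(1)}$, while the randomized cost stays bounded.

## 5 Single loop Gaussian homotopy algorithm

### 5.1 SLGH algorithm

We write $\tau_k$ for the scale used by SLGH, since its second variant may depart from $t_k=\gamma^{k-1}t_1$.

> **Algorithm 3: SLGH [8]**
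>
> Set $x_1=0$ and $\tau_1=t_1$. For $k\ge1$, set $x_{k+1}=x_k-\nabla_xF(x_k,\tau_k)$ and
>
> $$\tau_{k+1}=\begin{cases}\gamma\tau_k&(\mathrm{SLGH_r}),\\ \max\{\min\{\tau_k-\eta\,\partial_tF(x_k,\tau_k),\ \gamma\tau_k\},\ \epsilon'\}&(\mathrm{SLGH_d}).\end{cases}$$

Here $\eta>0$ is arbitrary. The floor $\epsilon'$ is taken sufficiently small in [8], and we assume $0<\epsilon'\le\epsilon/(4\sqrt d)$.

### 5.2 Sharp convergence analysis for SLGH

**Theorem 5.1 (Worst-case complexity of SLGH).** *Define $K$ by (3). The following hold for both variants.*

*(i) For any $d$, $t_1>0$, $\gamma\in(0,1)$ and $f\in\mathcal F(\Delta,B)$, there is*

$$k\le K+3\epsilon^{-2}\min\{B,\ \Delta+K\}$$

*with $\|\nabla f(x_k)\|\le\epsilon$.*

*(ii) Under Assumption A1, for every $B\in[1,\infty]$ there is $f\in\mathcal F(1,B)$ such that $\|\nabla f(x_k)\|>\epsilon$ for all*

$$k\le c\,\big(K+\epsilon^{-2}\min\{B,K\}\big).$$

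In the hard example, the smoothed gradient first carries the iterate up a hill of $f$. Once the smoothing has faded, the iterate descends the far side, whose slope is only $2\epsilon$.

The theorem also clarifies the tuned rate in [8]. Take $\gamma=1/2$, $t_1=1$ and $d=\lfloor2^{2/(3\epsilon^2)}\rfloor$ with $\epsilon$ small. The tuning condition $\gamma\le d^{-3\epsilon^2/2}$ holds, and $K=\Theta(1/\epsilon^2)$. SLGH then needs $\Theta(1/\epsilon^4)$ iterations on $\mathcal F(1,\infty)$, where GD needs $O(1/\epsilon^2)$. The proof in [8] treats the gap of $f$ after an initial phase as a constant. That is valid if the constant may depend on the range of $f$, but a bound on the initial gap does not suffice.

## 6 Summary and future work

For bounded range and geometric schedules in high dimension, deterministic double loops pay the product of $K$ and $1/\epsilon^2$. SLGH and a randomized double loop pay only their sum. These results concern stationarity, and do not compare the quality of the stationary points found.

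We have not treated the stochastic or zeroth-order settings of [8], and we prove no lower bound for general randomized algorithms. Theorem 3.1 uses scales at most $\epsilon$. The exact cost of larger scales, where $F$ has more regularity, is a natural next question. So is the smallest dimension for which case (i) holds.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.

[2] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020. arXiv:1710.11606.

[4] S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

[5] D. M. Dunlavy and D. P. O'Leary. Homotopy optimization methods for global optimization. Technical report, Sandia National Laboratories, 2005.

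[6] E. Gal, S. Wu Fung and E. Haber. Probabilistic Gaussian homotopy: a probability-space continuation framework for nonconvex optimization. arXiv:2603.13546, 2026.

[7] E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.

[8] H. Iwakiri, Y. Wang, S. Ito and A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. arXiv:2203.05717, 2022.

[9] K. Jang, T. Cho, J. Zhang, P. Xu and K. Lee. Probabilistic smoothing with ratio-monotone transforms for global optimization. arXiv:2605.27316, 2026.

[10] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

[11] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[12] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

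[13] H. Mobahi and J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. *AAAI*, 2015.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[16] A. Starnes, A. Dereventsov and C. Webster. Gaussian smoothing gradient descent for minimizing functions (GSmoothGD). arXiv:2311.00521, 2023.

[17] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[18] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Related work

**Lower bounds for stationary points.** Carmon et al. [3] proved the $\Omega(1/\epsilon^2)$ bound for a single problem with a local derivative oracle. We use their chain function and the resisting-oracle method of [3, 14]. Their theorem does not cover exact convolutions, and it gives no dependence on $K$.

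**Separation of scales.** Xun and Price [18] use the concentration of Gaussian noise to show that diffusion samplers with approximate scores must examine $\widetilde\Omega(\sqrt d)$ noise levels. Their construction hides information within the oracle's error, whereas our oracle has none. Our use of independent blocks to realize a polynomial of an expectation is the device behind Bernoulli factories [11].

**Randomization.** Randomness is known to help in nonsmooth non-convex optimization [10, 12], and for smooth functions of one variable with a derivative-only oracle [4]. Our gap occurs for smooth functions in high dimension, and comes from solving many scales together. Identity (2) is the classical martingale property of solutions of the heat equation. Perturbations between homotopy stages appear in [5], and stochastic diffusion samplers add noise at each level [15]. We claim no novelty for adding noise as such.

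**Other GH guarantees.** Mobahi and Fisher [13] bound the objective value reached by continuation. Recent methods smooth a nonlinear transform of the objective [6, 9]. Their oracles differ from the one studied here.

## B Proofs for theorems and lemmas in Sections 3, 4 and 5

For $u\sim\mathcal N(0,I_m)$ and $0<x<1$, we have $\mathbb P(|\|u\|^2/m-1|\ge x)\le2e^{-mx^2/8}$ [17, Example 2.11]. Since $1-e^{-2r}\ge r/2$ for $0<r\le1$,

$$\mathbb P\big(|\log(\|u\|/\sqrt m)|\ge r\big)\le2e^{-mr^2/32}\qquad(0<r\le1). \tag{6}$$

### B.1 Proofs for technical lemmas

The first lemma provides a chain whose structure survives smoothing.

**Lemma B.1.** *There are universal constants $C_1,\tau_0>0$ such that, for every $T\ge1$, some smooth function $g(y,v,w)$ on $(\mathbb R^T)^3$ has the following properties. Write $H(y,\tau)$ for its Gaussian smoothing at the point $(y,0,0)$ and scale $\tau$.*

*(a) $|g|\le C_1T$, $\|\nabla g\|\le C_1\sqrt T$, $\|\nabla^2g\|\le C_1$, and $g(y,-v,-w)=g(y,v,w)$.*

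*(b) Let $q\ge0$. If $y_i=0$ for all $i>q$, then $\partial_{y_i}H(y,\tau)=0$ for all $i>q+1$ and all $\tau\ge0$.*

*(c) If $y_T=0$ and $\tau\le\tau_0$, then $\|\nabla_yH(y,\tau)\|\ge1/2$.*

**Proof for Lemma B.1:** The chain function of [3] is $G=\sum_{i=1}^T\ell_i$, where

$$\ell_1(y)=-\Psi(1)\Phi(y_1),\qquad \ell_i(y)=\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\quad(i\ge2).$$

Here $\Psi(r)=\exp(1-(2r-1)^{-2})$ for $r>1/2$, $\Psi(r)=0$ otherwise, and $\Phi(r)=\sqrt e\int_{-\infty}^re^{-s^2/2}ds$. Both functions are smooth and bounded, with bounded derivatives of each order. We use the following published fact ([3, Lemma 2]; see also [1, Lemma 2]):

$$y_T=0\quad\Longrightarrow\quad\max_i|\partial_iG(y)|>1. \tag{7}$$

The derivative $\partial_iG$ depends only on those of $y_{i-1},y_i,y_{i+1}$ that exist. For $i\ge2$ it vanishes at the origin, and it is even because $\ell_2,\dots,\ell_T$ are odd. Define

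$$g(y,v,w)=\sum_{i=1}^T\cos(v_i)\,\ell_i(y)-\sum_{i=2}^T\partial_iG(w)\,\sin y_i .$$

Each summand involves at most four coordinates and has universally bounded derivatives of orders $0,1,2$. Each coordinate occurs in at most three summands. Together with the evenness of $\partial_iG$, this proves (a).

Let $G_\tau$ be the smoothing of $G$. For scalar $u$, we have $\mathbb E\cos(\tau u)=e^{-\tau^2/2}$ and $\mathbb E\sin(r+\tau u)=e^{-\tau^2/2}\sin r$. Hence

$$H(y,\tau)=e^{-\tau^2/2}\Big(G_\tau(y)-\sum_{i=2}^T\partial_iG_\tau(0)\sin y_i\Big).$$

In (b), all coordinates on which $\partial_iG_\tau$ depends are zero. Thus $\partial_iG_\tau(y)=\partial_iG_\tau(0)\cos y_i$, which proves (b).

Finally, $\partial_iG$ is a Lipschitz function of at most three coordinates, so $|\partial_iG_\tau-\partial_iG|\le C\tau$ everywhere. In particular, $|\partial_iG_\tau(0)|\le C\tau$ for $i\ge2$. By (7), $\|\nabla_yH\|\ge e^{-\tau^2/2}(1-2C\tau)$ when $y_T=0$. This proves (c). $\square$

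The second lemma provides switches that select one chain at each queried scale.

**Lemma B.2.** *Let $\alpha$ and $s_1,\dots,s_J$ be as in Theorem 3.1, and let $N\ge1$. Suppose that scales $\theta_1,\dots,\theta_N\ge0$ are presented one at a time, possibly adaptively. One can announce the numbers $W_j(\theta_n)$ and $W_j'(\theta_n)$, $j\in[J]$, on receiving $\theta_n$, so that the following holds at the end.*

*There are smooth even functions $\phi_1,\dots,\phi_J$ on $\mathbb R^{m'}$ such that $W_j(t)=\mathbb E\,\phi_j(tu)$ agrees with all announcements, and:*

*(a) $\sum_j\|\nabla^p\phi_j(z)\|\le C_2$ for all $z$ and $p=0,1,2$;*

*(b) for each $n$, at most one $j$ has $W_j(\theta_n)\ne0$;*

*(c) $W_j(s_j)\ge1/2$ for every $j$.*

*The dimension $m'$ is fixed in advance and is at most $CN^6/(\alpha s_J)^2$. If the scales are restricted as in Theorem 3.1(ii), then $m'\le C/(\alpha s_J)^2$ suffices.*

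**Proof for Lemma B.2, unrestricted scales:** Split $z$ into $4N^2+1$ blocks of dimension $m=\lceil C_3N^4/(\alpha s_J)^2\rceil$. Reserve one initial block, and $4N$ blocks for each step $n\in[N]$. The same blocks serve every $j$. Put

$$\kappa=\frac{\alpha}{3(N+1)},\qquad r_n=(n+1)\kappa\quad(-1\le n\le N).$$

Fix $j$, and let $\rho(t)=|\log(t/s_j)|$, with $\rho(0)=\infty$. Set $\theta_0=s_j$. Call an index $n\ge0$ *near* if $\rho(\theta_n)\le r_n$, and *far* otherwise. Since $r_N=\alpha/3$, each $n\ge1$ is near for at most one $j$.

For $0\le n\le N$, choose a smooth radial function $\chi_n:\mathbb R^m\to[0,1]$ with

$$\chi_n(\zeta)=\begin{cases}1&\text{if }\rho(\|\zeta\|/\sqrt m)\le r_{n-1}+\kappa/3,\\ 0&\text{if }\rho(\|\zeta\|/\sqrt m)\ge r_n-\kappa/3.\end{cases}$$

Rescaling a fixed cutoff in the variable $\log\|\zeta\|$ gives $\|\nabla^p\chi_n\|\le C(\kappa s_j\sqrt m)^{-p}$ for $p=1,2$. For large $C_3$ this is at most $N^{-p}$, and also

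$$\delta:=2e^{-m\kappa^2/288}\le\frac1{64N^2}.$$

Let $\pi_n(t)=\mathbb E\chi_n(tu)$. By (6),

$$\pi_n(t)\ge1-\delta\ \text{ if }\rho(t)\le r_{n-1},\qquad \pi_n(t)\le\delta\ \text{ if }\rho(t)\ge r_n. \tag{8}$$

*Construction.* Start with $\phi_j=\chi_0$, evaluated on the initial block. Then $W_j(s_j)\ge1-\delta$.

If $n\ge1$ is near, leave $\phi_j$ unchanged. If $n$ is far, let $I$ be the set of near indices in $\{0,\dots,n-1\}$. For $i\in I$, define

$$\lambda_i(\zeta)=\frac{\pi_n(\theta_i)-\chi_n(\zeta)}{\pi_n(\theta_i)-\pi_n(\theta_n)},\qquad \Lambda_i(t)=\mathbb E\lambda_i(tu).$$

By (8), the denominator lies in $[1-2\delta,1]$. Moreover, $\Lambda_i(\theta_i)=0$ and $\Lambda_i(\theta_n)=1$. Multiply $\phi_j$ by

$$\Big(1-\prod_{i\in I}\lambda_i(\zeta_{i,1})\lambda_i(\zeta_{i,2})\Big)\Big(1-\prod_{i\in I}\lambda_i(\zeta_{i,3})\lambda_i(\zeta_{i,4})\Big),$$

where the $\zeta_{i,l}$ are distinct blocks reserved for step $n$. In either case, announce the current values of $W_j(\theta_n)$ and $W_j'(\theta_n)$.

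*Consistency.* By independence of the blocks, a far step multiplies $W_j$ by

$$R(t)=\Big(1-\prod_{i\in I}\Lambda_i(t)^2\Big)^2.$$

We have $R=R'=0$ at $\theta_n$, so $W_j=W_j'=0$ there. At the scale of each earlier near index, $R=1$ and $R'=0$. At the scale of each earlier far index, $W_j=W_j'=0$ already. Thus every earlier announcement is preserved, and so is $W_j(s_j)$. This proves (b) and (c).

*Derivative bounds.* The final $\phi_j$ is a multilinear polynomial $P$ in $M\le5N^2$ variables, each of which is a function of its own block. Each variable takes values in $[-4\delta,1+4\delta]$, has gradient norm at most $2/N$, and has Hessian norm at most $2/N^2$.

The polynomial takes values in $\{0,1\}$ on $\{0,1\}^M$, and

$$P(\lambda)=\sum_{e\in\{0,1\}^M}P(e)\prod_{l:\,e_l=1}\lambda_l\prod_{l:\,e_l=0}(1-\lambda_l).$$

We have $|\lambda_l|+|1-\lambda_l|\le1+8\delta$ and $(1+8\delta)^M\le2$. Therefore $|P|\le2$, its first partial derivatives are at most $4$ in absolute value, and its second partial derivatives are at most $8$. The chain rule gives

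$$\|\nabla\phi_j\|\le\frac{8\sqrt M}{N}\le18,\qquad \|\nabla^2\phi_j\|\le\frac{32M+8}{N^2}\le168.$$

The initial factors $\chi_0$ for different $j$ have disjoint closed supports in the same block. So at most one $j$ contributes at any $z$, and (a) follows. $\square$

**Proof for Lemma B.2, restricted scales:** Here the functions can be chosen in advance. Put $m'=m=\lceil C_3/(\alpha s_J)^2\rceil$. Fix a smooth $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $[-1/3,1/3]$. For $k\in[K]$, define

$$b_k(z)=b\Big(\frac1\alpha\log\frac{\|z\|}{t_k\sqrt m}\Big),\qquad \omega_k=\min\{1,(t_k/s_J)^2\},$$

with $b_k(0)=0$. The supports of the $b_k$ are disjoint, and $\|\nabla^pb_k\|\le C(s_J/t_k)^p$. Hence

$$\omega_k\|\nabla^pb_k\|\le C\qquad(p=0,1,2). \tag{9}$$

Let $A$ be the $K\times K$ matrix with entries $A_{lk}=\mathbb E\,b_k(t_lu)$. Let $E$ be the event $|\log(\|u\|/\sqrt m)|>\alpha/4$. By (6), $\mathbb P(E)\le1/100$ for large $C_3$. Outside $E$, we have $b_k(t_lu)=\mathbf 1_{k=l}$.

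Write $X=\|u\|^2/m$. If $b_k(t_lu)\ne0$, then $t_k^2\le e^{2/3}t_l^2X$, and so $\omega_k\le\omega_l(1+2X)$. This happens for at most one $k$. Since $\mathbb E(2+2X)^2\le24$, the Cauchy–Schwarz inequality gives

$$\sum_k|(I_K-A)_{lk}|\,\omega_k\le\omega_l\,\mathbb E[\mathbf 1_E(2+2X)]\le\omega_l/2.$$

By the Neumann series, $A$ is invertible and $\sum_l|(A^{-1})_{kl}|\,\omega_l\le2\omega_k$.

Let $l(j)$ be the index with $t_{l(j)}=s_j$, and put $\phi_j=\sum_k(A^{-1})_{k,l(j)}b_k$. Then $W_j(t_l)=\mathbf 1_{l=l(j)}$ and $W_j(0)=0$, which proves (b) and (c). Since $\omega_{l(j)}=1$, we also have $\sum_j|(A^{-1})_{k,l(j)}|\le2\omega_k$. Now (9) and the disjointness of the supports prove (a). $\square$

### B.2 Deterministic double loop algorithms

**Proof for Theorem 3.1:** Fix $a=\min\{1,\ 8\tau_0,\ 1/(4C_1C_2)\}$ and assume $\epsilon\le a/8$. Put

$$\sigma=8\epsilon/a,\qquad T=\lfloor\sigma^{-2}\rfloor\ge\frac{a^2}{128\epsilon^2},\qquad g_\sigma(\xi)=a\sigma^2g(\xi/\sigma).$$

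By Lemma B.1(a), the value, gradient and Hessian of $g_\sigma$ all have norm at most $aC_1$. Its smoothing at $(y,0,0)$ is $H_\sigma(y,t)=a\sigma^2H(y/\sigma,t/\sigma)$.

The hard function will be

$$f(x)=\sum_{j=1}^J\phi_j(z)\,g_\sigma(y^{(j)},v,w),$$

where $(y^{(1)},\dots,y^{(J)},v,w,z)$ are the coordinates of $x$ along $(J+2)T+m'$ orthonormal vectors. We write $y^{(j)}_i=\langle e_{j,i},x\rangle$. For any choice of these vectors, Lemma B.2(a) and the product rule give $|f|\le1/4$, $\|\nabla f\|\le1/2$ and $\|\nabla^2f\|\le1$. Thus $f\in\mathcal F(1,1)$.

At a point with $v=w=0$ and $z=0$, independence gives

$$F(x,t)=\sum_jW_j(t)\,H_\sigma(y^{(j)},t). \tag{10}$$

Evenness makes the derivatives in $v,w,z$ vanish there, so

$$\nabla_xF(x,t)=\sum_jW_j(t)\sum_i\partial_{y_i}H_\sigma(y^{(j)},t)\,e_{j,i}. \tag{11}$$

*The resisting oracle.* After the algorithm stops, append the queries $(\hat x_j,s_j)$ for $j\in[J]$. There are at most $N=Q+J$ queries in total. Since $T\le\epsilon^{-2}\le s_J^{-2}$, either hypothesis of the theorem gives

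$$d\ge N+(J+2)T+m'.$$

This leaves room for all the orthogonal choices below.

Maintain counters $q_j$, initially zero, such that exactly $e_{j,1},\dots,e_{j,q_j}$ have been chosen. Every vector chosen from now on will be orthogonal to all queries received by then. Process a query $(x,\theta)$ as follows.

1. For every $j$, set $y^{(j)}_i=\langle e_{j,i},x\rangle$ for $i\le q_j$, and $y_i^{(j)}=0$ for $i>q_j$.
2. Obtain all $W_j(\theta)$ and $W_j'(\theta)$ from Lemma B.2.
3. At most one $j$ has $W_j(\theta)\ne0$. If it exists and $q_j<T$, choose a unit vector $e_{j,q_j+1}$ orthogonal to all chosen vectors and all queries so far, including $x$. Then increase $q_j$ by one.
4. Answer with (10), its derivative in $t$, and (11).

By Lemma B.1(b), formula (11) involves only vectors that have been chosen. At the end, choose the remaining vectors, including those for $v,w,z$, orthogonal to all queries. Take the $\phi_j$ from Lemma B.2. The coordinates assigned in Step 1 are then correct, and every query has $v=w=0$ and $z=0$. Hence all answers are exact for $f$.

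*Counting.* After the algorithm's own queries, at most $Q/T$ counters equal $T$. Consider any other $j$. By Lemma B.2(b) and (c), the appended queries at scales $s_l$ with $l\ne j$ leave $q_j$ unchanged. Thus $y^{(j)}_T=0$ at $\hat x_j$. Since $s_j/\sigma\le a/8\le\tau_0$, Lemma B.1(c) gives

$$\|\nabla_xF(\hat x_j,s_j)\|\ge\frac12\cdot\frac{a\sigma}{2}=2\epsilon.$$

So at most $Q/T\le128a^{-2}\epsilon^2Q$ outputs are $\epsilon$-stationary. $\square$

**Proof for Corollary 3.2:** Let $Q$ be the worst-case number of queries. We may assume $Q\le K/\epsilon^2$. Let $s_1,\dots,s_J$ be the scheduled scales in $[d^{-1/4},\epsilon]$. By (4), $J\ge K/3$ and

$$(Q+J)^6/(\alpha s_J)^2\le64\,d^{0.7}.$$

Thus Theorem 3.1(i) applies with accuracy $3\epsilon$. By (5), at most $K/9$ outputs have gradient norm above $3\epsilon$. Therefore $K/3-K/9\le9C\epsilon^2Q$. $\square$

**Proof for Theorem 3.3:** Suppose that inner loop $k$ takes $n_k$ steps, and hence makes $n_k+1$ queries. Then

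$$\tfrac12\epsilon^2n_k\le F(\hat x_{k-1},t_k)-F(\hat x_k,t_k).$$

Each right-hand side is at most $B$. By (1), their sum is also at most

$$F(0,t_1)-\inf f+\sqrt d\sum_{k<K}(t_k-t_{k+1})\le\Delta+2t_1\sqrt d.$$

This proves the upper bound.

For the lower bound, write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$. Put $R=t_1\sqrt{d-1}$ and $P=aR$, where $a$ is a small universal constant. By (4), $P\ge1$. Choose a smooth radial $\chi$ with values in $[0,1]$ that vanishes for $\|z\|\le R/4$, equals $1$ for $\|z\|\ge R/2$, and satisfies $\|\nabla^p\chi\|\le CR^{-p}$ for $p=1,2$. Let

$$f(y,z)=P\chi(z)\big(1-\sin(4\epsilon y/P)\big).$$

Then $f\ge0=f(0)$, and the product rule shows that $f\in\mathcal F(1,\infty)$ for small $a$ and $\epsilon_0$.

By symmetry, GD keeps $z=0$. There, $\partial_yF(y,0,t_1)=-4\epsilon\mu\cos(4\epsilon y/P)$, where (6) gives

$$\mu=e^{-8\epsilon^2t_1^2/P^2}\,\mathbb E\chi(t_1u)\in[3/4,1].$$

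While $0\le y\le P/(4\epsilon)$, the gradient norm exceeds $\epsilon$, and a step increases $y$ by at most $4\epsilon$. So the first inner loop takes at least $P/(16\epsilon^2)$ steps. $\square$

### B.3 Randomized double loop algorithm

**Proof for Theorem 4.1:** Each inner loop terminates because $f$ is bounded. Follow the value of $F$ at the current point and current scale. It starts at $F(0,t_1)\le\inf f+D$ and never falls below $\inf f$. By (2), adding the noise and lowering the scale together preserve its conditional expectation. A gradient step lowers it by at least half the squared gradient norm. Hence, for both variants,

$$\mathbb E\sum_{\text{gradient steps}}\|\nabla_xF\|^2\le2D. \tag{12}$$

In Algorithm 2, each term exceeds $\epsilon^2$, and each scale uses one further query to stop. This proves (i).

For (ii), there are at most $n$ checkpoints. Let $k'$ be the first checkpoint with $k'\ge k$. Then $\hat x_{k'}$ equals $\hat x_k$ plus an independent Gaussian vector with covariance $(t_k^2-t_{k'}^2)I_d$. By (2) and Jensen's inequality,

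$$\mathbb E\|\nabla_xF(\hat x_k,t_k)\|^2\le\mathbb E\|\nabla_xF(\hat x_{k'},t_{k'})\|^2.$$

Each checkpoint serves at most $\lceil K/n\rceil\le2K/n$ indices. Summing over $k$ and applying (12) proves (ii). $\square$

### B.4 SLGH algorithm

**Proof for Theorem 5.1 (i):** Each step has length at most $1$, so $f(x_K)-\inf f\le\min\{B,\Delta+K\}$.

By induction, $\tau_k\le\max\{t_k,\epsilon'\}$. For $k\ge K$, (1) therefore shows that $g_k=\nabla_xF(x_k,\tau_k)$ is within $\epsilon/4$ of $\nabla f(x_k)$. Smoothness gives

$$f(x_{k+1})\le f(x_k)-\tfrac12\|\nabla f(x_k)\|^2+\tfrac12\|g_k-\nabla f(x_k)\|^2.$$

So each step $k\ge K$ with $\|\nabla f(x_k)\|>\epsilon$ lowers $f$ by at least $\epsilon^2/3$. The claim follows. $\square$

**Proof for Theorem 5.1 (ii):** Fix a sufficiently small universal constant $a\le1/300$. The constants in A1 are chosen after $a$, with $\epsilon_0\le a^2/32$. Write $x=(y,z)\in\mathbb R\times\mathbb R^m$ with $m=d-1$.

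Let $k_*$ be the first index with $t_{k_*}<d^{-1/4}$. By (3) and (4), $K/3\le k_*\le K$ and $t_{k_*}\ge d^{-1/4}/2$. Put

$$P=\min\{B,\ aK/20\}\ge1,\qquad Y=\frac{a^2P}{8\epsilon}\ge4P.$$

*The landscape at large scales.* Let $h_1(y)=aP(1-\sin(y/P))$. A gradient step on its smoothing at scale $t_k$ is the map

$$S_k(y)=y+a\,e^{-t_k^2/(2P^2)}\cos(y/P).$$

This map is increasing, fixes $\pi P/2$, and is $1$-Lipschitz on $[0,\pi P]$. Hence the sequence $\bar y_1=0$, $\bar y_{k+1}=S_k(\bar y_k)$ increases within $[0,\pi P/2]$. While $\bar y_k\le P$, its increments lie in $[a/4,a]$. So there is $n\le4P/a+1<k_*$ with

$$P/2\le\bar y_n\le P<\bar y_{n+1},\qquad \bar y_{n+1}-\bar y_n\ge a/4.$$

*The landscape at small scales.* Define $h_0$ by $h_0(0)=0$ and

$$h_0'(y)=\begin{cases}0&y\le-2,\\ a^2&-1\le y\le\bar y_n+a/16,\\ -2\epsilon&\bar y_{n+1}-a/16\le y\le Y,\\ 0&y\ge Y+1,\end{cases}$$

with linear interpolation on the remaining intervals. Then $|h_0'|\le a^2$, and $h_0'$ is $16a$-Lipschitz. We have $h_0(\bar y_n)\ge a^2P/2$, and the total descent to the right of $\bar y_n$ is at most $2\epsilon(Y+1)\le a^2P/2$. Thus $-2a^2\le h_0\le2a^2P$ and $|h_1-h_0|\le4aP$.

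*The objective.* Choose a smooth radial $\chi:\mathbb R^m\to[0,1]$ that vanishes for $\|z\|\le e^{-2\alpha/3}t_{k_*}\sqrt m$ and equals $1$ for $\|z\|\ge e^{-\alpha/3}t_{k_*}\sqrt m$. By (4), we can arrange that

$$\|\nabla^p\chi\|\le C(\alpha t_{k_*}\sqrt m)^{-p}\le1/P\qquad(p=1,2).$$

Define

$$f(y,z)=(1-\chi(z))h_0(y)+\chi(z)h_1(y)+\tfrac14e^{-\|z\|^2/(2m)}.$$

The sum of the first two terms takes values in $[-2a^2,2aP]$, and both its Lipschitz constants are $O(a)$. For the last term, the range and both Lipschitz constants are at most $1/4$. Since $f(0)=1/4$ and $1\le P\le B$, we have $f\in\mathcal F(1,B)$.

By symmetry, all iterates have $z=0$. Write $x_k=(y_k,0)$, so that $\partial_yf(x_k)=h_0'(y_k)$. Let $H_i$ be the smoothing of $h_i$, and let $W(t)=\mathbb E\chi(tu)$. Then

$$F(y,0,t)=(1-W(t))H_0(y,t)+W(t)H_1(y,t)+\tfrac14(1+t^2/m)^{-m/2}.$$

Put $\delta=2e^{-m\alpha^2/288}$, which is at most $d^{-2}$ by (4). By (6),

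$$W(t)\ge1-\delta\ \text{ for }t\ge t_{k_*},\qquad W(t)\le\delta\ \text{ for }t\le\gamma t_{k_*}. \tag{13}$$

*The scales used by both variants.* In either range of (13), $\nabla^2\chi(tu)\ne0$ with probability at most $\delta$. The heat equation therefore gives

$$|W'(t)|=t\,|\mathbb E\operatorname{tr}\nabla^2\chi(tu)|\le tm\delta/P.$$

It also gives $|\partial_tH_i|=t|\partial_y^2H_i|\le16at$. For $0<t\le1$ in these ranges, it follows that

$$\partial_tF(y,0,t)\le t\Big(4am\delta+16a-\frac1{4e}\Big)<0.$$

So the update of $\mathrm{SLGH_d}$ reduces to $\tau_{k+1}=\max\{\gamma\tau_k,\epsilon'\}$, whatever $\eta$ is. Since $\epsilon'<\gamma t_{k_*}$, induction shows that both variants have $\tau_k=t_k$ for $k\le k_*$, and $\tau_k\le\gamma t_{k_*}$ afterwards.

*The ascent.* For $k\le k_*$, (13) gives $|y_{k+1}-S_k(y_k)|\le\delta$. We claim that

$$|y_k-\bar y_k|\le(k-1)\delta\le a/16\qquad(k\le k_*+1).$$

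Indeed, $y_1=0$ and $\bar y_k\ge a/4$ for $k\ge2$. The inductive bound therefore keeps $y_k$ in $[0,2P]$, where $S_k$ is $1$-Lipschitz, and the induction continues.

Consequently, $h_0'(y_k)=a^2>\epsilon$ for $k\le n$, and $h_0'(y_k)=-2\epsilon$ for $n<k\le k_*+1$. None of these iterates is $\epsilon$-stationary.

*The descent.* For $k>k_*$, we have $\tau_k\le d^{-1/4}\le\epsilon$. By (13),

$$|\partial_yF(y_k,0,\tau_k)-h_0'(y_k)|\le16a\tau_k+\delta\le\epsilon.$$

As long as $y_k\le Y$, we therefore have $h_0'(y_k)=-2\epsilon$, and the next step increases $y_k$ by an amount in $[\epsilon,3\epsilon]$. Since $y_{k_*+1}\le2P\le Y/2$, we conclude that $\|\nabla f(x_k)\|>\epsilon$ for all

$$k\le k_*+\frac{Y}{6\epsilon}=k_*+\frac{a^2P}{48\epsilon^2}.$$

The right-hand side is at least $c\,(K+\epsilon^{-2}\min\{B,K\})$. $\square$
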